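# INTERIOR REGULARITY OF OPTIMAL SHEETS: STRAIGHT FIBRES, ANALYTIC REGIONS AND CONVERGENCE OF DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stiffest variable thickness sheet in plane elasticity, with or without unilateral contact. The material is homogeneous and may be anisotropic, the body force is Lipschitz, and the thickness bounds are constants, of which the lower one may be zero. For every optimal sheet we prove that the stress is locally bounded, that the determinant of the membrane force is continuous at every interior point, and that the thickness is locally Hölder continuous where this determinant is nonzero.

A connected, fully stressed open region without body force, in which the thickness is locally bounded away from zero, is shown to be of one of two kinds. Either it consists entirely of straight fibres, or it is biaxially stressed and has a real analytic thickness outside a relatively closed null set.

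Finally, we consider quadratic displacements and elementwise constant designs on quasi-uniform meshes. Weakly convergent finite element optima are shown to converge uniformly on compact subsets of the biaxial set. No filter is used and no smoothness of the limit is assumed.

**Key words:** optimum sheet; topology optimization; regularity; unique continuation; checkerboards

## 1 INTRODUCTION

In this paper we determine the local form of optimal variable thickness sheets, and use the result to locate where a computed design cannot oscillate. The subject lies between structural optimization and the regularity theory of degenerate variational problems, so we begin with some background from each.

### 1.1 Optimal sheets and their approximation

The optimality criterion of uniform strain energy density goes back to Prager and Taylor[1]. Céa and Malanowski[2] proved existence for positive lower design bounds, and Petersson[3] did so for zero bounds and unilateral contact. These results provide a thickness which is merely bounded and measurable. Correspondingly, the finite element theory of Petersson and Haslinger[4] gives weak* convergence of designs.

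Petersson and Patriksson[5] solved the discretized problem on a large scale and found checkerboards in nearly all their examples. They asked for a convergence theory which excludes such patterns, and regarded convergence in $L^\infty(\Omega)$ as unattainable. Petersson[6] later proved convergence in $L^p$, $p<\infty$, for nine-node elements, *assuming* that the optimal stress is regular and biaxial. He also showed that strong convergence can fail in general. For modified problems more is known: slope constraints give uniform convergence[7], and filters or gradient penalties give strong convergence[8].

These works leave open a question about the optimum itself. Is an optimal sheet regular where it is biaxially stressed, and how can its biaxial and uniaxial parts be arranged?

### 1.2 Regularity theory

When the lower bound is zero, eliminating the thickness leads to an integrand proportional to $(|e|_E^2-\kappa^2)_+$, where $|e|_E$ is the energy norm of the strain. This integrand is flat inside an ellipsoid and nondifferentiable on its surface. All intermediate thicknesses occur on that surface, where the thickness is a Lagrange multiplier.

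For scalar equations which degenerate in a convex set, continuity of the gradient outside that set was proved by Santambrogio and Vespri[9] and by Colombo and Figalli[10]. Bögelein, Duzaar, Giova and Passarelli di Napoli[11] treated systems depending on the modulus of the full gradient. These proofs use scalar subsolutions, which are not available for the strain tensor, and they do not concern a multiplier on the degenerate set. Gradient bounds for integrands which are regular at infinity are due to Chipot and Evans[12], and our stress bound follows their idea. Sobolev estimates and partial regularity for related problems in plasticity are found in Reference 13.

Our results hold for a homogeneous material, constant thickness bounds and a Lipschitz body force. They are interior results, and the supports and the gap function do not enter the regularity theory. Let $N$ denote the membrane force, that is, thickness times stress.

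1. The function $\det N$ is continuous throughout the domain, with no exceptional set. Hence the biaxial set $\{\det N\ne0\}$ is open. Thickness and stress are locally Hölder continuous in it, also where a design bound becomes active (Theorem 4.1).
2. Consider a connected, fully stressed open region without body force, in which the thickness is locally bounded away from zero. If the stress is uniaxial on a subset of positive area, then the whole region consists of straight fibres. Otherwise the thickness is analytic outside a relatively closed null set (Theorem 5.1).
3. With quadratic displacements and elementwise constant designs on quasi-uniform meshes, weak convergence of discrete optima implies locally uniform convergence of thickness and stress in the biaxial set (Theorem 6.1).

The main technical contributions are two. The local covariance of force and strain is a divergence, and this gives an estimate which survives zero thickness. Further, near a uniaxial state the smaller principal force and a corrected rotation angle satisfy a Beltrami system, although the optimality system is not elliptic there. We combine these facts with known tools: blow-up and hole filling[14], compensated compactness, and the device of Avellaneda and Lin[15] of iterating down to a microscale.

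### 1.3 Preview

Section 2 states the continuous and discrete problems. Section 3 proves a stability property common to both. Continuity is established in Section 4, the alternative for fully stressed regions in Section 5, and uniform convergence in Section 6. Section 7 gives two examples which delimit the results. A lemma on unique continuation is proved in Appendix A.

## 2 FORMULATION OF THE PROBLEM

### 2.1 The continuous problem

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz domain. The elasticity tensor $E$ is constant, symmetric and positive definite on symmetric matrices. For a displacement $u$ and a thickness $h$ we write

$$e=e(u)=\tfrac12(\nabla u+\nabla u^T),\qquad \sigma=Ee,\qquad N=h\sigma,\qquad |e|_E^2=Ee:e .$$

Given constants $0\le\alpha<\beta<\infty$ and $\alpha|\Omega|<V<\beta|\Omega|$, let

$$\mathcal H=\Big\{h\in L^\infty(\Omega)\ \Big|\ \alpha\le h\le\beta,\ \int_\Omega h=V\Big\},$$

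$$\mathcal U=\{u\in H^1(\Omega)^2\mid u=0\text{ on }\Gamma_d,\ u\cdot\nu\le g\text{ on }\Gamma_c\}.$$

Here $\nu$ is the contact direction and $g$ the gap. The potential energy is $J_h(u)=\frac12\int_\Omega h|e(u)|_E^2-L(u)$, where $L$ is the work of square integrable boundary tractions and of a Lipschitz body force $f$. An *optimal pair* is a solution of

$$(SJ)\qquad (u,h)\in\mathcal U\times\mathcal H:\quad J_k(u)\le J_h(u)\le J_h(v),\qquad\forall (v,k)\in\mathcal U\times\mathcal H .$$

The second inequality gives

$$\int N:e(v)=\int f\cdot v\qquad\text{for all }v\in H^1\text{ with compact support.}\tag{1}$$

The first gives a multiplier $\kappa\ge0$ such that, almost everywhere,

$$(h-k)(|e|_E^2-\kappa^2)\ge0,\qquad\forall k\in[\alpha,\beta].\tag{2}$$

We call $z=(h,e)$ the *state*. The closed set of all states with $h\in[\alpha,\beta]$ which satisfy (2) is denoted by $\mathcal G_\kappa$.

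**Definition 2.1 (Regular state)** *A state $(h,e)\in\mathcal G_\kappa$ is* degenerate *if $h=0$, or if both $|e|_E=\kappa$ and $\det Ee=0$. Otherwise it is* regular.

Thus the degenerate states are void and fully stressed uniaxial material. The regular states form a relatively open subset of $\mathcal G_\kappa$.

### 2.2 Local solutions, exact and discrete

We use conforming triangulations in which every triangle has diameter at most $\Delta$ and contains a disc of radius $c_0\Delta$, with $c_0>0$ fixed.

**Definition 2.2 (Local solution)** *A pair $(u,h)$ is a* local solution *in an open set $D$, with data $(\kappa,F,\Delta)$, if its load satisfies $|f|\le F$ and one of the following holds.*

*(a) $\Delta=0$, $u\in H^1(D)^2$, (1) holds in $D$, and $z\in\mathcal G_\kappa$ a.e.*

*(b) $\Delta>0$, $u$ is continuous and elementwise quadratic, and $h\in[\alpha,\beta]$ is elementwise constant. Equation (1) holds for continuous, elementwise quadratic $v$ with compact support in $D$. On each triangle in $D$, (2) holds with $|e|_E^2$ replaced by its mean.*

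The rescaled pair $u(x+r\,\cdot)/(rM)$, $h(x+r\,\cdot)$ is again a local solution, with data $(\kappa/M,\,rF/M,\,\Delta/r)$.

We write $\langle\cdot\rangle$ for the mean over a set or with respect to a probability density, and put

$$\operatorname{Cov}(N,e)=\langle N:e\rangle-\langle N\rangle:\langle e\rangle,\qquad \operatorname{Var}(e)=\langle|e-\langle e\rangle|^2\rangle .$$

Strains are always measured in the norm $|\cdot|_E$. The letters $c$ and $C$ denote positive constants, and $\rho_r$ is a standard mollifier supported in the disc $B_r$.

Any two states satisfy

$$(hEe-h'Ee'):(e-e')=\tfrac12(h+h')|e-e'|_E^2+\tfrac12(h-h')(|e|_E^2-|e'|_E^2),\tag{3}$$

and the last term is nonnegative on $\mathcal G_\kappa$. Integrating (3) against $\eta(x)\eta(x')$, where $\eta$ is a bounded probability density in $D$, we obtain for every local solution

$$2\operatorname{Cov}_\eta(N,e)\ \ge\ \big\langle h\,|e-\langle e\rangle_\eta|_E^2\big\rangle_\eta+\langle h\rangle_\eta\operatorname{Var}_\eta(e).\tag{4}$$

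In case (b), $\eta$ must be elementwise constant and carried by triangles in $D$. The last term of (3) then has a nonnegative integral over each pair of triangles.

## 3 STABILITY OF REGULAR STATES

We show that local solutions which converge weakly to a constant regular state converge locally uniformly. The exact and discrete cases are treated together.

### 3.1 Compactness

Consider local solutions $(u_j,h_j)$ in the unit disc $B_1$, with loads $f_j$ and with $\Delta_j\to0$. The value $\Delta_j=0$ is allowed. For constants $z_j^0=(h_j^0,e_j^0)$ and $\varepsilon_j>0$, put

$$(p_j,a_j)=\frac{z_j-z_j^0}{\varepsilon_j},\qquad \tau_j=\frac{N_j-h_j^0Ee_j^0}{\varepsilon_j}=h_jEa_j+p_jEe_j^0 .\tag{5}$$

Then $\tau_j$ satisfies (1), or its discrete form, with the load $f_j/\varepsilon_j$.

**Lemma 3.1** *Suppose that $a_j\rightharpoonup a$ and $\tau_j\rightharpoonup\tau$ in $L^2(B_1)$, and that $f_j/\varepsilon_j$ converges in $L^2(B_1)$. Then $\tau_j:a_j\to\tau:a$ in the sense of distributions.*

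*If, in addition, $h_j$ has a weak\* limit bounded below by $c>0$, then $a_j\to a$ in $L^2_{loc}$, and at all Lebesgue points $x,y$ of $(\tau,a)$ in the $L^2$ sense,*

$$(\tau(x)-\tau(y)):(a(x)-a(y))\ge\tfrac c2\,|a(x)-a(y)|_E^2.\tag{6}$$

**Proof** By Korn's inequality, $a_j=e(v_j)$, where $v_j$ differs from $u_j/\varepsilon_j$ by an affine map and $v_j\rightharpoonup v$ in $H^1$. Let $I_j$ be nodal interpolation, or the identity if $\Delta_j=0$. Testing with interpolants of smooth fields shows that $\tau$ equilibrates the limit load.

Let $\eta\in C_c^\infty(B_1)$. In the discrete case the third derivatives of $v_j$ vanish on each triangle $T$, so the interpolation and inverse estimates give

$$\|\eta v_j-I_j(\eta v_j)\|_{H^1(T)}\le C\Delta_j^2\|v_j\|_{H^2(T)}\le C\Delta_j\|v_j\|_{H^1(T)} .$$

Test with $I_j(\eta v_j)$. Since $v_j\to v$ in $L^2$, we obtain $\int\eta\,\tau_j:a_j\to\int\eta\,\tau:a$.

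Along a subsequence, $|a_j-a|_E^2$ converges weakly* to a measure $\mu\ge0$. Let $\eta\in C_c^\infty(B_1)$ be a probability density. Apply (4) with $\eta$, or with its elementwise means, which converge uniformly to $\eta$. Dividing by $\varepsilon_j^2$ and passing to the limit gives

$$2\operatorname{Cov}_\eta(\tau,a)\ge c\Big(\operatorname{Var}_\eta(a)+\int\eta\,d\mu\Big).$$

For $\eta=\rho_r(x-\cdot)$, the left-hand side tends to zero in $L^1_{loc}$, as a function of $x$, when $r\to0$. Hence $\mu=0$. The choice $\eta=\frac12\rho_r(x-\cdot)+\frac12\rho_r(y-\cdot)$ gives (6) as $r\to0$. ∎

In the rest of this section, $z_0=(h_0,e_0)$ is a fixed regular state of $\mathcal G_{\kappa_0}$, and $\sigma_0=Ee_0$. We consider sequences for which

$$\kappa_j\to\kappa_0,\qquad F_j+\Delta_j\to0,\qquad z_j\rightharpoonup z_0\ \text{ in }L^2(B_1).\tag{7}$$

**Lemma 3.2** *Assume (7), and take $z_j^0=\langle z_j\rangle_{B_1}$ in (5). Suppose that either $\varepsilon_j\equiv1$ or $\varepsilon_j\to0$, that $F_j/\varepsilon_j\to0$, and that $(p_j,a_j)\rightharpoonup(p,a)$ in $L^2(B_1)$. Then this convergence is strong in $L^2_{loc}$. The field*

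$$\tau=h_0Ea+p\,\sigma_0$$

*is divergence free and satisfies (6) with $c=h_0$. If $|e_0|_E\ne\kappa_0$, then $p=0$.*

**Proof** The fields $\tau_j$ are bounded in $L^2$, so Lemma 3.1 gives $a_j\to a$ in $L^2_{loc}$. If $\varepsilon_j\equiv1$, then $a=0$. If $\varepsilon_j\to0$, then $h_j\to h_0$ in measure. In both cases $e_j\to e_0$ in $L^2_{loc}$, and

$$b_j:=\tau_j-p_j\sigma_0\to h_0Ea\quad\text{in }L^2_{loc}.$$

This proves the statements on $\tau$. It remains to treat $p_j$.

Suppose first that $|e_0|_E\ne\kappa_0$. For a compact $K\subset B_1$, let $A_j$ be the set of points of $K$, or the union of the triangles meeting $K$, where $h_j\ne h_0$. By (2), for large $j$ we have $|e_j-e_j^0|_E\ge c$ on $A_j$, in the discrete case in mean square on each triangle. Thus $|A_j|\to0$ and

$$\varepsilon_j^{-2}\int_K|h_j-h_0|^2\le C\varepsilon_j^{-2}|A_j|\le C\int_{A_j}|a_j|^2\to0 .$$

Since $p_j$ differs from $(h_j-h_0)/\varepsilon_j$ by a constant, it converges in $L^2_{loc}$ to a constant. This constant is zero because $p$ has mean zero.

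Otherwise $\sigma_0$ is invertible. Fix a disc $B\Subset B_1$. The divergence has a bounded linear right inverse from the $L^2(B)$ functions of mean zero to $H_0^1(B)^2$. Hence there are $w_j\rightharpoonup0$ in $H_0^1(B)^2$ with

$$\sigma_0:e(w_j)=\operatorname{div}(\sigma_0w_j)=p_j-p-\langle p_j-p\rangle_B\quad\text{in }B .$$

Extend $w_j$ by zero. If $\Delta_j=0$, put $w_j'=w_j$. Otherwise let $w_j'$ be its Fortin interpolant for quadratic elements[16]. It has the same mean strain as $w_j$ on every triangle, is bounded in $H^1$, is supported within distance $C\Delta_j$ of $B$, and satisfies $\|w_j'-w_j\|_{L^2}\le C\Delta_j$. Hence $w_j'\rightharpoonup0$ in $H^1$, and

$$\int p_j\,\sigma_0:e(w_j)=\int p_j\,\sigma_0:e(w_j')=\varepsilon_j^{-1}\int f_j\cdot w_j'-\int b_j:e(w_j')\to0 .$$

Also $\int p\,\sigma_0:e(w_j)\to0$. Subtraction gives $\operatorname{Var}_B(p_j-p)\to0$, and so $p_j\to p$ in $L^2(B)$. ∎

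### 3.2 Decay of oscillations

For a local solution, define

$$X(x,r)=\operatorname{Var}_{B_r(x)}(z)^{1/2}+(rF)^{1/2}.$$

**Lemma 3.3** *There are $0<\varepsilon\le\zeta\le1/16$, depending on $z_0$ and $\kappa_0$, such that every local solution in $B_1$ with*

$$|\kappa-\kappa_0|+|\langle z\rangle_{B_1}-z_0|+X(0,1)+\Delta\le\varepsilon$$

*satisfies $X(0,\zeta)\le\frac12X(0,1)$.*

**Proof** Suppose that, for a given $\zeta\le1/16$, no $\varepsilon$ works. We obtain counterexamples satisfying (7), with $0<\varepsilon_j:=X_j(0,1)\to0$ and $F_j\le\varepsilon_j^2$. A subsequence satisfies the hypotheses of Lemma 3.2, with $\langle|(p,a)|^2\rangle_{B_1}\le1$. We claim that

$$\operatorname{Var}_{B_r}(p,a)\le C_1r^{2\gamma},\qquad r\le\tfrac12,\tag{8}$$

where $C_1$ and $\gamma>0$ do not depend on $\zeta$ or on the sequence. Given (8), strong convergence yields

$$\limsup_j X_j(0,\zeta)/\varepsilon_j\le C_1^{1/2}\zeta^\gamma+\zeta^{1/2}.$$

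This is a contradiction if $\zeta$ was chosen small enough.

To prove (8), write $a=e(v)$ with $\|v\|_{H^1}\le C$. Let $\delta$ be a difference quotient, and $\eta$ a cut-off function equal to one on $B_{3/4}$. Either $p=0$, or $\sigma_0$ is invertible and

$$\sigma_0\nabla(\eta\,\delta p)=-h_0\operatorname{div}(\eta E\,\delta a)+(\delta\tau)\nabla\eta .$$

The fields $\eta\,\delta p$ and $(\delta\tau)\nabla\eta$ are bounded in $H^{-1}(\mathbb R^2)$. Since $\|q\|_{L^2}^2=\|q\|_{H^{-1}}^2+\|\nabla q\|_{H^{-1}}^2$, in both cases

$$\|\eta\,\delta p\|_{L^2}+\|\eta\,\delta\tau\|_{L^2}\le C(\|\eta\,\delta a\|_{L^2}+1).$$

Testing $\operatorname{div}\delta\tau=0$ with $\eta^2\delta v$ and using (6) gives $\|\eta\,\delta a\|_{L^2}^2\le C\|\eta\,\delta\tau\|_{L^2}$. Hence $(p,a)$ is bounded in $H^1(B_{3/4})$.

Almost everywhere in $B_{3/4}$ we now have

$$|\nabla p|+|\nabla\tau|+|\nabla^2v|\le C|\nabla a|,\qquad \partial_k\tau:\partial_ka\ge\tfrac{h_0}2|\partial_ka|_E^2 .$$

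Let $A=B_{2r}\setminus B_r$, with $r\le1/4$, and let $\eta$ now be a cut-off function between these two discs. Test $\operatorname{div}\partial_k\tau=0$ with $\eta(\partial_kv-\langle\partial_kv\rangle_A)$. Poincaré's inequality on $A$ gives $\int_{B_r}|\nabla a|^2\le C\int_A|\nabla a|^2$, that is,

$$\int_{B_r}|\nabla a|^2\le\frac C{C+1}\int_{B_{2r}}|\nabla a|^2 .$$

By iteration, $\int_{B_r}|\nabla(p,a)|^2\le Cr^{2\gamma}$. Poincaré's inequality on $B_r$ gives (8). ∎

**Theorem 3.1 (Weak convergence implies uniform convergence)** *Let local solutions in $B_1$ satisfy (7), where $z_0$ is a constant regular state of $\mathcal G_{\kappa_0}$. Then $z_j\to z_0$ in $L^\infty(B_R)$ for every $R<1$. If $\Delta_j=0$ and $j$ is large, then $z_j$ is Hölder continuous in $B_R$.*

**Proof** Lemma 3.2 with $\varepsilon_j\equiv1$ gives $z_j\to z_0$ in $L^2_{loc}$. Put $r_k=\zeta^k(1-R)/2$. Then

$$\omega_j:=\sup_{x\in B_R}\big(X_j(x,r_0)+|\langle z_j\rangle_{B_{r_0}(x)}-z_0|\big)\to0 .$$

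Fix a large $j$ and $x\in B_R$. The means of $z_j$ over $B_{r_k}(x)$ and $B_{r_{k+1}}(x)$ differ by at most $X_j(x,r_k)/\zeta$. Induction with the rescaled Lemma 3.3 therefore gives

$$X_j(x,r_k)\le2^{-k}\omega_j,\qquad|\langle z_j\rangle_{B_{r_k}(x)}-z_0|\le(1+2/\zeta)\,\omega_j,\tag{9}$$

as long as $\Delta_j\le\varepsilon r_{k-1}/2$.

If $\Delta_j=0$, then (9) holds for all $k$, and Campanato's criterion[14] gives both assertions. If $\Delta_j>0$, the last $k$ obtained satisfies $2\Delta_j\le r_k<2\Delta_j/\varepsilon$. A triangle $T\ni x$ then lies in $B_{r_k}(x)$ and fills a fixed fraction of it. Since $z_j$ is affine on $T$, (9) implies $\sup_T|z_j-z_0|\le C\omega_j$. ∎

## 4 CONTINUITY OF THE DESIGNS

Let $(u,h)$ be any optimal pair. Theorem 3.1 applies at Lebesgue points with a regular state. To reach all points we need an estimate which does not require a positive thickness.

### 4.1 A covariance estimate

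In this subsection means are taken over $B_r(x)$ and are regarded as functions of $x$. Put

$$K_r(x)=\operatorname{Cov}_{B_r(x)}(N,e)\ge0 .$$

**Lemma 4.1** *Let $D\Subset\Omega$. For all small $r$ and all Lipschitz functions $0\le\eta\le1$ supported in $D$,*

$$\int\eta^2\,\frac{K_r}{r^2}\le C\int|\nabla\eta|^2\langle|e|^2\rangle+C\|\eta\|_{H^1},\tag{10}$$

*with $C$ independent of $r$ and $\eta$.*

**Proof** We sum over repeated indices. Let $q_j=\langle N_{ij}u_i\rangle-\langle N_{ij}\rangle\langle u_i\rangle$. By (1),

$$K_r=\operatorname{div}q+\operatorname{Cov}(f,u).\tag{11}$$

Put $U=\nabla(u*\rho_r)$ and $R(y)=u(y)-\langle u\rangle-U(x)(y-x)$. Korn's inequality on a disc gives $\operatorname{Var}(\nabla u)\le C\operatorname{Var}(e)$. With Poincaré's inequality we obtain

$$\langle|R|^2\rangle\le Cr^2\operatorname{Var}(e),\qquad|\nabla U|^2\le Cr^{-2}\operatorname{Var}(e).\tag{12}$$

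Define $\tilde N(x)=\langle N(y)(r^2-|y-x|^2)\rangle/(2r^2)$, and $\tilde f$ in the same way. Then $\operatorname{div}\tilde N=-\tilde f$ and $\partial_k\tilde N=r^{-2}\langle N(y)(y-x)_k\rangle$, so that

$$r^{-2}q_j=r^{-2}\langle N_{ij}R_i\rangle+\partial_k\tilde N_{ij}\,U_{ik}.$$

We have no useful bound for $\nabla\tilde N$. It can, however, be removed from the divergence, since

$$\partial_j(\partial_k\tilde N_{ij}\,U_{ik})=\partial_j\big(\tilde N_{ik}\partial_kU_{ij}-\tilde N_{ij}\partial_kU_{ik}-\tilde f_iU_{ij}\big).$$

Thus (11) becomes $r^{-2}K_r=\operatorname{div}(Y+Y')+Y''$, where

$$Y_j=r^{-2}\langle N_{ij}R_i\rangle+\tilde N_{ik}\partial_kU_{ij}-\tilde N_{ij}\partial_kU_{ik},$$

$Y'_j=-\tilde f_iU_{ij}$ and $Y''=r^{-2}\operatorname{Cov}(f,u)$. As $f$ is Lipschitz, $|Y'|+|Y''|\le C\langle|\nabla u|^2\rangle^{1/2}$, which is bounded in $L^2(D)$.

We have $|N|^2\le Ch|e-\langle e\rangle|^2+Ch|\langle e\rangle|^2$. Using (12) and both terms on the right of (4), we get

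$$r^2|Y|^2\le C\langle|N|^2\rangle\operatorname{Var}(e)\le CK_r\big(\operatorname{Var}(e)+|\langle e\rangle|^2\big)=CK_r\langle|e|^2\rangle .$$

Multiply the equation for $r^{-2}K_r$ by $\eta^2$, integrate by parts, and absorb the term containing $Y$ by Young's inequality. ∎

**Lemma 4.2** *For small $r$, the functions $K_r$ are uniformly bounded on compact subsets of $\Omega$. If $e$ is locally bounded, then $K_r\to0$ locally uniformly as $r\to0$.*

**Proof** The number $2K_r(x)$ is the mean over $B_r(x)\times B_r(x)$ of the nonnegative quantity (3). Hence $K_r(x)\le16K_{2r}(x')$ for $x'\in B_r(x)$, and

$$K_r(x)\le C\int_{B_r(x)}(2r)^{-2}K_{2r}.$$

A fixed $\eta$ in (10) gives the first assertion. For the second, let $\eta$ equal one on $B_r(x)$, vanish outside $B_{\sqrt r}(x)$, and be affine in $\log|y-x|$ in between. Then $\|\eta\|_{H^1}^2\le C/|\log r|$. ∎

### 4.2 The regular set

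Let $\mathcal R\subset\Omega$ be the open set of points near which $z$ has a Hölder continuous representative with regular values.

**Theorem 4.1 (Interior continuity)** *Under the assumptions of Section 2.1, every optimal pair has the following properties.*

*(i) The strain and the stress are locally bounded in $\Omega$.*

*(ii) Let $\Psi:\mathcal G_\kappa\to\mathbb R$ be continuous and vanish at the degenerate states. Then $\Psi(z)$ has a representative which is continuous in $\Omega$ and zero outside $\mathcal R$.*

*(iii) In particular, $\det N$ and $(|e|_E-\kappa)_+$ are continuous in $\Omega$. Where either is nonzero, $h$ and $\sigma$ are locally Hölder continuous. The state is degenerate a.e. outside $\mathcal R$.*

*(iv) The multiplier $\kappa$ is uniquely determined by the pair.*

**Proof** (i) By (2), $N-\beta Ee$ is bounded. Hence $K_r\ge\beta\operatorname{Var}(e)-C\operatorname{Var}(e)^{1/2}$. By Lemma 4.2, the variance of $e$ over small discs is therefore locally bounded.

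Suppose that a compact set contains Lebesgue points $x_j$ with $|e(x_j)|_E=2M_j\to\infty$. Means depend continuously on the radius, so there are $r_j\to0$ with $\langle|e|_E\rangle_{B_{r_j}(x_j)}=M_j$. Rescale about $x_j$ with $r_j$ and $M_j$. The rescaled strains $e_j$ have mean norm one and variance tending to zero. A subsequence converges in $L^2(B_1)$ to a constant $e_0$ with $|e_0|_E=1$.

The rescaled multipliers tend to zero, so $h_j\to\beta$ in measure. The state $(\beta,e_0)$ is regular in $\mathcal G_0$, and Theorem 3.1 contradicts $|e_j(0)|_E=2$.

(ii) We first prove the following claim. *If $x_j\to x\in\Omega$, $r_j\to0$ and $\langle|\Psi(z)|\rangle_{B_{r_j}(x_j)}\ge\delta>0$, then a subsequence of $z_j=z(x_j+r_j\,\cdot)$ converges weakly in $L^2(B_1)$ to a constant regular state.*

By (i), $|\Psi(z_j)|\ge\delta/2$ on a fixed fraction of $B_1$. There $z_j$ lies in a fixed compact set $\mathcal K$ of regular states. Hence $\langle h_j\rangle_{B_1}\ge c$. By (4) and Lemma 4.2, a subsequence of $e_j$ converges in $L^2(B_1)$ to a constant $e_0$. It follows that $(h',e_0)\in\mathcal K$ for some $h'$.

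If $|e_0|_E\ne\kappa$, then $h_j\to h'$ in measure by (2). Otherwise $Ee_0$ is invertible. A weak* limit $h_0$ of $h_j$ satisfies $\operatorname{div}(h_0Ee_0)=0$, so it is a constant, and $h_0\ge c$. This proves the claim.

Now let $x\notin\mathcal R$. Then

$$\langle|\Psi(z)|\rangle_{B_r(x)}\to0\quad\text{as }r\to0,\tag{13}$$

since otherwise the claim and Theorem 3.1 would give $x\in\mathcal R$.

Suppose that there are Lebesgue points $x_j\to x$, $x_j\ne x$, with $|\Psi(z(x_j))|\ge2\delta>0$. By (13), the mean of $|\Psi(z)|$ over the disc with centre $x_j$ and radius $|x_j-x|$ tends to zero. For some smaller radius $r_j$ the mean therefore equals $\delta$. By the claim and Theorem 3.1, a subsequence of $z_j$ converges locally uniformly in $B_1$ to a constant $z_0$. Bounded convergence gives $|\Psi(z_0)|=\delta$. But $z(x_j)\to z_0$, which is a contradiction.

Thus $\Psi(z)$ has essential limit zero at every point outside $\mathcal R$. It is continuous in $\mathcal R$, and (ii) follows.

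(iii) Apply (ii) to $h^2\det Ee$, to $(|e|_E-\kappa)_+$, and to the distance from the degenerate states.

(iv) If $\kappa_1<\kappa_2$ are both multipliers, then $|e|_E\notin(\kappa_1,\kappa_2)$ a.e. The function $\max\{|e|_E,\kappa_1\}$ is continuous and $\Omega$ is connected. Hence either $|e|_E\le\kappa_1$ throughout or $|e|_E\ge\kappa_2$ throughout. Then $h\equiv\alpha$ or $h\equiv\beta$, contrary to the choice of $V$. ∎

## 5 STRUCTURE OF FULLY STRESSED REGIONS

On a disc where $f=0$ we can write $N=\operatorname{cof}\nabla^2\varphi$ with an Airy function $\varphi$. The force transmitted across a curve is the increment of $\nabla\varphi$ along it, rotated by a right angle. We call a straight segment on which $\nabla\varphi$ is locally constant a *fibre*.

### 5.1 An elliptic system near uniaxial states

In this subsection, $G\subset\Omega$ is an open set such that

$$f=0\ \text{ and }\ |e|_E=\kappa>0\ \text{ a.e. in }G,\qquad 1/h\in L^\infty_{loc}(G).\tag{14}$$

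The condition $|e|_E=\kappa$ holds wherever $\alpha<h<\beta$, and the last condition is automatic if $\alpha>0$. We write $\partial$ and $\bar\partial$ for the complex derivatives.

**Lemma 5.1** *Assume (14), and let $x_0\in G$ be a zero of $\det N$. In a disc $B$ about $x_0$, the eigenvalue $m$ of $N$ of smaller modulus belongs to $H^1(B)$. Moreover, there are a real $w\in H^1(B)$, a function $b\in L^2(B)$ and a number $k<1$ such that $W=m+iw$ satisfies*

$$|\bar\partial W|\le k|\partial W|+b\,|m|\quad\text{a.e. in }B.\tag{15}$$

**Proof** By (12), (4) and (14), $|\nabla(e*\rho_r)|^2\le CK_r/r^2$ locally in $G$. Lemma 4.1 therefore gives $\sigma\in H^1_{loc}(G)$.

Since $\det N$ is continuous, $\det\sigma$ is uniformly small on a small disc $B$. There one eigenvalue $s$ of $\sigma$ is small, and the other, $\lambda$, is bounded away from zero. The $H^1$ function $\operatorname{tr}\sigma$ omits an interval about zero, so $\lambda$ has a fixed sign. The normalized deviator of $\sigma$ is an $H^1$ map of a disc into a circle, and thus has an $H^1$ argument[17]. Consequently

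$$\sigma=\lambda\,n\otimes n+s\,t\otimes t,\qquad n=(\cos\theta,\sin\theta),\quad t=(-\sin\theta,\cos\theta),$$

with $\theta,s\in H^1(B)$, and $m=hs$. The quadratic equation $|e|_E^2=\kappa^2$ determines $\lambda$, and hence $e$, as a smooth function of $(\theta,s)$ which is periodic in $\theta$.

Write $\partial_n=n\cdot\nabla$ and $\partial_t=t\cdot\nabla$. Let $\simeq$ denote equality up to terms bounded by $C|m|(|\nabla\theta|+|\nabla s|)$. Note that $|s|\le C|m|$.

*Equilibrium.* We have $\operatorname{div}(Nv)=N:\nabla v$ for all bounded $v\in H^1(B)^2$. The choices $v=t$ and $v=(s/\lambda)n$ give

$$\operatorname{div}(mt)=-h\lambda\,\partial_n\theta,\qquad\operatorname{div}(mn)=h\lambda\,\partial_n(s/\lambda)+(s/\lambda)\,m\,\partial_t\theta\simeq h\,\partial_ns .$$

No derivative of $h$ has been taken. Apply the product rule to $\partial_im=\operatorname{div}(n_i\,mn+t_i\,mt)$. It shows that $m\in H^1(B)$ and

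$$(-\partial_tm,\ \partial_nm)\simeq h\,(\lambda\,\partial_n\theta,\ \partial_ns).\tag{16}$$

*Compatibility.* Let $P(\theta)=\lambda^{-1}\partial e/\partial\theta$ and $Q(\theta)=\partial e/\partial s$, evaluated at $s=0$. Then

$$EP=\lambda^{-1}\lambda_\theta\,n\otimes n+n\otimes t+t\otimes n,\qquad EQ=\lambda_s\,n\otimes n+t\otimes t .$$

Differentiating $|e|_E^2=\kappa^2$ gives $P_{nn}=Q_{nn}=0$, with components taken in the frame $(n,t)$. Hence

$$M:=\begin{pmatrix}2P_{nt}&2Q_{nt}\\P_{tt}&Q_{tt}\end{pmatrix}=\begin{pmatrix}EP:P&EP:Q\\EQ:P&EQ:Q\end{pmatrix}.$$

This is the Gram matrix of two independent tensors. It is therefore symmetric and positive definite, uniformly in $\theta$.

The rotation $\omega=\frac12(\partial_1u_2-\partial_2u_1)$ satisfies $\partial_i\omega=\partial_1e_{2i}-\partial_2e_{1i}$. Moreover $\partial_ie\simeq\lambda P\,\partial_i\theta+Q\,\partial_is$. In the frame $(n,t)$ this gives

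$$\partial_n\omega\simeq\lambda P_{nt}\partial_n\theta+Q_{nt}\partial_ns,$$

$$\partial_t\omega\simeq\lambda P_{tt}\partial_n\theta+Q_{tt}\partial_ns-\lambda P_{nt}\partial_t\theta-Q_{nt}\partial_ts .$$

The transverse derivatives on the right are removed by putting

$$w=\omega+\int_0^\theta\lambda(\theta',0)P_{nt}(\theta')\,d\theta'+s\,Q_{nt}(\theta)\ \in H^1(B).$$

Indeed, together with (16),

$$\begin{pmatrix}\partial_nw\\\partial_tw\end{pmatrix}\simeq M\begin{pmatrix}\lambda\,\partial_n\theta\\\partial_ns\end{pmatrix}\simeq\frac1h\,M\begin{pmatrix}-\partial_tm\\\partial_nm\end{pmatrix}.$$

Thus $\nabla w\simeq A\nabla^\perp m$, where $\nabla^\perp=(-\partial_2,\partial_1)$ and $A$ is a bounded, symmetric and uniformly positive definite matrix field. For some $k<1$ we have $|(A-I)\xi|\le k|(A+I)\xi|$ for all $\xi$. Since $2|\bar\partial W|=|\nabla w-\nabla^\perp m|$ and $2|\partial W|=|\nabla w+\nabla^\perp m|$, (15) follows. ∎

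### 5.2 The alternative

**Theorem 5.1 (Fibres or analyticity)** *Let $(u,h)$ be an optimal pair, and let $G$ be a connected open set satisfying (14). Then exactly one of the following holds.*

*(F) $\det N\equiv0$ in $G$, and every point of $G$ lies on a fibre which reaches $\partial G$ at both ends.*

*(A) The relatively closed set $Z=\{x\in G\mid\det N(x)=0\}$ has zero area, and $h$ and $u$ are real analytic in $G\setminus Z$.*

**Proof** By Lemma 5.1 and Lemma A.1, each point of $Z$ is the centre of a disc which either lies in $Z$ or meets $Z$ in a null set. The interior of $Z$ is therefore closed in $G$. Hence either $Z=G$ or $Z$ is a null set.

Suppose that $Z=G$. We use the following result of Pakzad[18], due to Kirchheim in the Lipschitz case. If $\varphi\in H^2(B)$ and $\det\nabla^2\varphi=0$ a.e. in a disc $B$, then each point of $B$ either has a neighbourhood in which $\nabla\varphi$ is constant, or lies on a chord of $B$ on which $\nabla\varphi$ is constant.

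The first possibility is excluded, since $N\ne0$ a.e. Two fibres cannot cross, because the chord through any point near the crossing would meet one of them, and $\nabla\varphi$ would be locally constant. The chords in overlapping discs therefore continue each other up to $\partial G$. This is (F).

Suppose next that $Z$ is a null set. On a small disc in $G\setminus Z$, Theorem 4.1 gives $\varphi\in C^{2,\gamma}$. With $\Phi(N)=(E^{-1}N:N)^{1/2}$ we have $h=\Phi(N)/\kappa$ and $e=\kappa\nabla\Phi(N)$. Compatibility of $e$ reads

$$\int\nabla\Phi(\operatorname{cof}\nabla^2\varphi):\operatorname{cof}\nabla^2\psi=0,\qquad\forall\psi\in C_c^\infty .$$

The function $\Phi$ is analytic away from zero. Its Hessian at $N$ is positive semidefinite with kernel $\mathbb RN$. As $N$ has rank two, this kernel contains no matrix $\operatorname{cof}(\xi\otimes\xi)$ with $\xi\ne0$. The fourth order equation for $\varphi$ is therefore elliptic.

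Difference quotients of $\varphi$ solve linear elliptic equations in divergence form with uniformly $C^\gamma$ coefficients. The interior Schauder estimates give $\varphi\in C^{3,\gamma}$ and, on repetition, $\varphi\in C^\infty$. Smooth solutions of analytic elliptic equations are analytic (for both facts see chapter 6 in Reference 19). Hence $h$, $e$ and $u$ are analytic. ∎

A weaker description holds without any lower bound on the thickness.

**Corollary 5.1** *Let $f=0$. For every optimal pair, each nonempty open subset $D$ of $\Omega$ contains a disc in which $h$ and $u$ are analytic, or in which $N=0$, or which is covered by fibres.*

**Proof** If $D$ does not meet $\mathcal R$, then $\det N=0$ in $D$ and Pakzad's result applies. If $|e|_E\ne\kappa$ at some point of $D\cap\mathcal R$, then $h$ is a positive constant nearby, and $u$ solves a homogeneous elliptic system with constant coefficients. In the remaining case, (A) holds with $Z=\emptyset$ on any disc in $D\cap\mathcal R$. ∎

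## 6 UNIFORM CONVERGENCE OF THE DESIGNS

Let $\Omega$ be a polygon and let $\Gamma_d$ have positive length. Consider triangulations as in Section 2.2 with $\Delta_j\to0$. Let $\mathcal H_j$ consist of the elementwise constant members of $\mathcal H$. Let $\mathcal U_j$ be a closed convex set of continuous, elementwise quadratic fields which vanish on $\Gamma_d$, defined by conditions on their boundary values only.

We assume that $\mathcal U\ne\emptyset$ and that the boundary conditions are approximated consistently: weak $H^1$ cluster points of sequences $v_j\in\mathcal U_j$ lie in $\mathcal U$, and every $v\in\mathcal U$ is the strong limit of such a sequence. Let $(u_j,h_j)$ be any saddle point of $J$ on $\mathcal U_j\times\mathcal H_j$.

**Theorem 6.1 (Locally uniform convergence)** *Under these assumptions, the sequence $(u_j,h_j)$ is bounded, and its weak cluster points are optimal pairs. Along every subsequence which converges weakly to a pair $(u,h)$,*

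$$h_j\to h\quad\text{and}\quad e(u_j)\to e(u)\qquad\text{uniformly on compact subsets of }\mathcal R,$$

*where $\mathcal R$ is the regular set of $(u,h)$. In particular, this holds in the open set $\{\det N\ne0\}$.*

**Proof** The first assertion is standard (cf. Reference 4). Given $(v,k)\in\mathcal U\times\mathcal H$, take $v_j\in\mathcal U_j$ with $v_j\to v$, and let $k_j$ be the elementwise mean of $k$. Then $J_{k_j}(u_j)\le J_{h_j}(v_j)$. A constant $k$ and Korn's inequality give boundedness. In the limit $J_k(u)\le J_h(v)$, which is $(SJ)$.

By linear programming duality, $(u_j,h_j)$ is a local solution with some multiplier $\kappa_j\ge0$. We show that $\kappa_j\to\kappa$. The set $\{h_j>\alpha\}$ has area at least $(V-\alpha|\Omega|)/(\beta-\alpha)$, and the mean of $|e_j|_E^2$ over it is at least $\kappa_j^2$. So $\kappa_j$ is bounded. Pass to a subsequence with $\kappa_j\to\kappa'$ and $N_j\rightharpoonup N'$.

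Lemma 3.1, applied on discs with $\varepsilon_j=1$ and $z_j^0=0$, gives $h_j|e_j|_E^2\to N':e$ in the sense of distributions. Expanding $h_j|e_j-e|_E^2\ge0$ then shows that $N':e\le h|e|_E^2$. For $k\in[\alpha,\beta]$ and $0\le\eta\in C_c^\infty(\Omega)$, the discrete form of (2) and lower semicontinuity yield

$$0\le\limsup_j\int\eta\,(h_j-k)(|e_j|_E^2-\kappa_j^2)\le\int\eta\,(h-k)(|e|_E^2-\kappa'^2).$$

Thus $\kappa'$ is a multiplier for $(u,h)$, and $\kappa'=\kappa$ by Theorem 4.1 (iv).

Suppose that locally uniform convergence fails. Along a subsequence there are points $x_j\to x\in\mathcal R$, interior to triangles, with $|z_j(x_j)-z(x)|\ge\delta>0$. Near $x$ the state $z$ is continuous and $h\ge c$, so Lemma 3.1 gives $e_j\to e$ strongly in $L^2$ there. By a diagonal argument we can choose $r_j\to0$ so slowly that

$$\Delta_j/r_j\to0,\qquad|x_j-x|/r_j\to0,\qquad z_j(x+r_j\,\cdot)\rightharpoonup z(x)\ \text{ in }L^2(B_1).$$

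The rescaled solutions satisfy (7), and Theorem 3.1 gives a contradiction. ∎

Thus, on a compact part of the biaxial set, not even a single element can retain a wrong thickness under refinement. The edge degrees of freedom are needed for the Fortin interpolant in Lemma 3.2, so the theorem does not cover the linear triangles of Reference 5.

## 7 EXAMPLES

In both examples $E$ is the identity and $f=0$.

**Example 7.1 (Fibres)** Let $\Omega=(0,1)^2$ be clamped at $x_1=0$. At $x_1=1$ let it be pressed by a rigid wall with gap $g=-d<0$, and let there be no other load. For $u=(-dx_1,0)$ the energy density is constant, and $u$ is in equilibrium for every $h\in\mathcal H$ which depends only on $x_2$. All these pairs are optimal.

In case (F) the thickness can therefore be nowhere continuous. On meshes aligned with the fibres, designs which alternate from row to row are discrete optima. Hence neither the continuity of $h$ nor Theorem 6.1 extends to all of $\Omega$. This agrees with the failure of strong convergence found in Reference 6.

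**Example 7.2 (A shear web)** Let $\Omega=(-1,1)^2$, $\alpha=0$, $\beta=3$, and

$$h=\min\Big\{3,\sqrt{3/(1-x_2^2)}\Big\},\qquad N_{11}=hx_2,\qquad N_{12}=N_{22}=1 .$$

The field $N$ is divergence free. The strain $e=N/h$ depends only on $x_2$ and has $e_{11}=x_2$, so it is compatible. Also $|e|^2=x_2^2+3/h^2$ equals one where $h<3$, and is at least one elsewhere. We thus have an optimal pair, with $\kappa=1$, for $V=\int h$ and the tractions of $N$ on the whole boundary.

The strip $x_2^2<2/3$ is of type (A), and $Z$ is the line $x_2=1/2$. So $Z$ need not be empty. The thickness has kinks on the lines $x_2^2=2/3$, where $\det N\ne0$. Hölder continuity in Theorem 4.1 therefore cannot be replaced by differentiability.

## 8 CONCLUSIONS

For a homogeneous material with constant thickness bounds and a Lipschitz body force, interior continuity of the optimal thickness follows from biaxiality. Biaxiality is itself rigid. In a connected, fully stressed region without body force and with thickness locally bounded away from zero, it holds almost everywhere or nowhere. In the first case the design is analytic outside a relatively closed null set, and in the second it consists of straight fibres.

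Convergence of designs in $L^\infty(\Omega)$ fails in general, as Petersson and Patriksson expected. For quadratic displacements on quasi-uniform meshes it nevertheless holds, along weakly convergent sequences, on every compact part of the biaxial set.

We have not treated regularity up to the boundary, the size of the interfaces where a design bound becomes active, or rates of convergence.

## Appendix

## A A UNIQUE CONTINUATION LEMMA

The proof combines two known ideas. Vanishing of infinite order at density points is due to de Figueiredo and Gossez[20]. The similarity principle with a square integrable coefficient is due to Baratchart, Borichev and Chaabi[21].

We use the following facts from Reference 22. The Beurling transform $\mathcal S$ maps $\bar\partial\Xi$ to $\partial\Xi$ for compactly supported $\Xi$. Its norm on $L^p$ is continuous in $p$ and equals one at $p=2$. An $H^1_{loc}$ solution of $\bar\partial H=\mu\,\partial H$, with $|\mu|\le k<1$, is a holomorphic function composed with a quasiconformal homeomorphism. The inverse of the latter is locally Hölder continuous.

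**Lemma A.1** *Let $B$ be a disc, and let $W=m+iw\in H^1(B)$ satisfy (15) with $k<1$ and $b\in L^2(B)$. Then either $m=0$ a.e. or $m\ne0$ a.e.*

**Proof** Write $\bar\partial W=\mu\,\partial W+\chi m$, with $|\mu|\le k$ and $|\chi|\le b$, and extend $\mu$ and $\chi$ by zero. Choose $p\in(1,2)$ with $k\|\mathcal S\|_{L^p}<1$. Then, for compactly supported $\Xi\in W^{1,p}$,

$$\|\nabla\Xi\|_{L^p}\le C\|\bar\partial\Xi-\mu\,\partial\Xi\|_{L^p}.\tag{17}$$

Almost everywhere on $\{m=0\}$ we have $\nabla m=0$. There $|\bar\partial W|=|\partial W|$, and (15) forces $\nabla W=0$.

Suppose that $\{m=0\}$ has positive area, and centre all discs at one of its density points $x_1$. Let $c_r=\langle w\rangle_{B_{2r}}$. Apply (17) to $\Xi=\eta(W-ic_r)$, where $\eta$ is a cut-off function between $B_r$ and $B_{2r}$. Since $|\eta m|\le|\Xi|$, the Hölder and Sobolev inequalities give

$$\|\chi\eta m\|_{L^p}\le C\|b\|_{L^2(B_{2r})}\|\nabla\Xi\|_{L^p}.$$

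For small $r$ this term can be absorbed, and we obtain

$$\langle|\nabla W|^p\rangle_{B_r}^{1/p}\le\frac Cr\langle|W-ic_r|^2\rangle_{B_{2r}}^{1/2}\le C\langle|\nabla W|\rangle_{B_{2r}}\le C\,d(r)^{1-1/p}\,\langle|\nabla W|^p\rangle_{B_{2r}}^{1/p}.\tag{18}$$

Here $d(r)\to0$ is the fraction of $B_{2r}$ on which $m\ne0$. The middle step is the Sobolev–Poincaré inequality, which applies to $m$ because $m$ vanishes on at least half of the disc.

Iteration of (18) shows that all its members are $O(r^l)$ for every $l$. The same is then true of $c_r-c_{r'}$ for $r/2\le r'\le r$. So $c_r$ has a real limit $c_*$, and $W_0=W-ic_*$ satisfies

$$\|W_0\|_{L^2(B_r)}=O(r^l)\qquad\text{for every }l.\tag{19}$$

Since $|m|\le|W_0|$, we may write $\chi m=\chi_0W_0$, with $\chi_0\in L^2$ supported in $\bar B$. Let $\Lambda$ be the Cauchy transform of the compactly supported $L^2$ function $(I-\mu\mathcal S)^{-1}\chi_0$. Then $\Lambda\in H^1_{loc}(\mathbb C)$ and $\bar\partial\Lambda-\mu\,\partial\Lambda=\chi_0$. By Trudinger's inequality, $\exp(-\Lambda)\in L^q(B)$ for every finite $q$.

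Hence $H=\exp(-\Lambda)W_0$ lies in $W^{1,p}(B)\cap L^2(B)$ and solves $\bar\partial H=\mu\,\partial H$. For a cut-off function $\eta$, the function $(I-\mu\mathcal S)\bar\partial(\eta H)$ lies in $L^p\cap L^2$. The Neumann series for $(I-\mu\mathcal S)^{-1}$ converges in both spaces, so $H\in H^1_{loc}(B)$.

If $H\not\equiv0$, its factorization gives $|H(x)|\ge c|x-x_1|^{l_0}$ near $x_1$, for some $l_0$. But (19) and the Cauchy–Schwarz inequality give $\|H\|_{L^1(B_r)}=O(r^l)$ for every $l$. Therefore $H\equiv0$, and $m=0$ a.e. ∎
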